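# Sharp Nussbaum-Index Thresholds for Asymptotic Tracking of Uncertain MIMO Nonlinear Systems with Intermittent Actuator Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of a Nussbaum function is the factor by which its accumulated positive and negative areas alternately exceed each other. This note determines how large the index must be in the multi-input multi-output (MIMO) tracking controller of Zhou, Huang and Song. The input gain has an unknown overall sign and varies, without dwell time or rate bound, in a compact set containing a positive stable matrix. We identify a critical index above which every Nussbaum function achieves asymptotic tracking with bounded signals. Every smaller index greater than one belongs to a function that fails. For a constant positive stable gain with actuator effectiveness in $[\epsilon,1]$, the critical index has the scalar value $1/\epsilon$ if and only if the gain is symmetric. For an $m\times m$ Jordan block it is of order $1/\epsilon$, while the auxiliary-matrix argument requires order at least $\epsilon^{-m}$. Below the critical index, the shape of the function can decide the outcome. For any $L>1/\epsilon$, one function of index $L$ serves all triangular gains with positive diagonal. Yet for every $a>0$ and $\epsilon<1$, the function $e^{a\zeta}\sin\zeta$ fails for some $3\times3$ gain of this kind.

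## I. Introduction

Consider the uncertain MIMO system

$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=f(\bar x,t)+b\,G(\bar x,t)u,\qquad y=x_1, \tag{1}
$$

where $x_i,u\in\mathbb R^m$ and $\bar x=(x_1,\dots,x_n)$. The unknown term $f$ collects the drift, disturbances and additive faults. The control direction $b\in\{-1,1\}$ and the gain $G\in\mathbb R^{m\times m}$ are also unknown. Under partial loss of effectiveness (PLOE) faults, $G=g\rho(t)$ with $\rho$ diagonal.

Unknown control directions are commonly handled with the functions introduced by Nussbaum [2]. Time-varying gains call for stronger properties, such as the scaling invariance of Logemann and Owens [3]. Chen [4] showed by a counterexample that an arbitrary Nussbaum function does not suffice, and introduced the $BL$-type functions. In our terminology these are the functions of index at least $L$. A scalar gain with magnitude in $[\underline g,\bar g]$ is accommodated when the index exceeds $\bar g/\underline g$. Funnel controllers need no such area condition [5], but they use a different gain mechanism, which is singular at a prescribed error boundary.

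For matrix gains, Zhou, Huang and Song [1] combined $BL$-type functions with an unknown positive definite auxiliary matrix $\alpha$ such that

$$
0<\underline\lambda I\le \alpha G+G^T\alpha\le\bar\lambda I. \tag{2}
$$

Their proof passes through Chen's lemma, so it needs an index above the *spread* $\bar\lambda/\underline\lambda$. Auxiliary matrices were later extended to non-square systems with known directions [6]. These conditions are only sufficient, and a large index has a price in overshoot (Remark 1). It is therefore natural to ask: **what index does a matrix gain really require, and does the index alone determine whether tracking succeeds?** To our knowledge, this question has not been addressed.

The contributions, all for the controller of [1], are as follows.

1) For any compact gain set containing a positive stable matrix, we find the exact threshold above which all Nussbaum functions work (Theorem 1). It can be far below the best spread in (2), and it can be finite when no auxiliary matrix exists.

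2) For each $L>1$ we construct one function of index $L$ that works whenever a certain difference set of gains is stable under arbitrary switching (Theorem 2). This can hold below the threshold.

3) For a constant positive stable gain with PLOE faults, we show that the threshold takes its scalar value only for symmetric gains, and we compute its first-order term for small faults (Theorem 3). We also show that each polynomial or exponential function $\zeta^p\sin\zeta$ or $e^{a\zeta}\sin\zeta$ is defeated by arbitrarily small continuous faults on a suitable three-input plant satisfying (2) (Theorem 4).

Section II sets up the problem. Section III treats general gain sets, Section IV treats actuator faults, and Section V treats robots. Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notation

The Euclidean and induced norms are written $\|\cdot\|$, and $a^\pm=\max\{\pm a,0\}$. A matrix is *positive stable* if its eigenvalues have positive real parts. A function $V$ is *homogeneous* if $V(cz)=c^2V(z)$ for all real $c$. The letter $C$ denotes positive constants that may change from line to line.

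### B. Nussbaum Function

**Definition 1.** Let $\hbar:[0,\infty)\to\mathbb R$ be $C^1$, and put $H^\pm(\zeta)=\int_0^\zeta\hbar^\pm$. In this note, $\hbar$ is called a *Nussbaum function* if $H^\pm(\zeta)/\zeta\to\infty$. Its *index* is

$$
\operatorname{ind}\hbar=\min\Big\{\limsup_{\zeta\to\infty}\frac{H^+}{H^-},\ \limsup_{\zeta\to\infty}\frac{H^-}{H^+}\Big\}.
$$

Thus $\hbar$ is of $BL$-type [4] exactly when $\operatorname{ind}\hbar\ge L$. The functions $\zeta^p\sin\zeta$ ($p\geq1$), $e^{a\zeta}\sin\zeta$ ($a>0$) and $e^{\zeta^2}\sin\zeta$ have indices $1$, $e^{a\pi}$ and $\infty$, respectively.

### C. Problem Statement

The functions $f$ and $G$ are continuous in $\bar x$ and measurable in $t$. Solutions are understood in the sense of Carathéodory.

**Assumption 1.** The reference $y^*$ is $C^n$ and bounded together with its first $n$ derivatives. Moreover, $\|f\|\le a_f\varphi_f(\bar x)$ for an unknown constant $a_f$ and a known continuous function $\varphi_f\ge1+\|\bar x\|$.

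**Assumption 2.** The gain $G$ takes values in a compact set $\mathcal G$ that contains a positive stable matrix $G_0$.

Let $e=y-y^*$ and

$$
s=\lambda_1e+\dots+\lambda_{n-1}e^{(n-2)}+e^{(n-1)},\qquad \Phi=\lambda_1\dot e+\dots+\lambda_{n-1}e^{(n-1)},
$$

where $z^{n-1}+\lambda_{n-1}z^{n-2}+\dots+\lambda_1$ is Hurwitz. The controller of [1] is

$$
\begin{aligned}
u&=\hbar(\zeta)\gamma s, & \gamma&=k+\frac{\hat\theta\varphi^2}{\varphi\|s\|+\nu(t)},\\
\dot\zeta&=\sigma_1\gamma\|s\|^2, & \dot{\hat\theta}&=\frac{\sigma_2\varphi^2\|s\|^2}{\varphi\|s\|+\nu(t)},
\end{aligned} \tag{3}
$$

with $\varphi=\varphi_1(\|\Phi\|+\varphi_f+1)+\frac12\varphi_2\|s\|$. We take $k,\sigma_1,\sigma_2>0$, $\zeta(0)=0$ and $\hat\theta(0)\ge0$. The functions $\varphi_1,\varphi_2\ge1$ are continuous in $\bar x$, and $\nu>0$ is continuous and integrable. These design data are arbitrary but fixed. Then

$$
\dot s=b\,\hbar(\zeta)\gamma Gs+w,\qquad w=\Phi+f-y^{*(n)},\qquad \|w\|\le C\varphi. \tag{4}
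$$

A maximal solution *meets the objective* if it exists on $[0,\infty)$, the signals $\bar x,u,\zeta,\hat\theta$ are bounded, and $e\to0$. We call $\hbar$ *effective* for $\mathcal G$ if this holds for every maximal solution, both values of $b$, and all $f,y^*,G$ allowed by Assumptions 1 and 2. The problem is to relate effectiveness to the index.

**Remark 1.** Take $n=m=1$, $f=y^*=0$ and $b=G=1$. Then $\sigma_1s^2/2=\sigma_1s(0)^2/2+H^+-H^-$. A solution with $\sigma_1s(0)^2/2=H^-(\bar\zeta)+1$ reaches $\zeta=\bar\zeta$, where $\sigma_1s^2/2=H^+(\bar\zeta)+1$. Hence, even without faults, the worst-case overshoot factor is at least $\sqrt{\operatorname{ind}\hbar}$. For infinite index it is unbounded.

**Lemma 1.** Along every solution, for $t_1\le t_2$,

$$
\int_{t_1}^{t_2}\varphi\|s\|\,dt\le C\Big(1+\sqrt{\zeta(t_2)-\zeta(t_1)}\Big), \tag{5}
$$

$$
\|s\|\|\dot s\|\le C|\hbar(\zeta)|\dot\zeta+C\varphi\|s\|. \tag{6}
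$$

Here $C$ is independent of the initial state and of the choice of $G$ in $\mathcal G$. A maximal solution with bounded $\zeta$ meets the objective.

***Proof:*** As in [1], $\varphi\|s\|\le\nu+\dot{\hat\theta}/\sigma_2$. By (3), $\hat\theta$ is nonnegative and nondecreasing, and $\hat\theta\dot{\hat\theta}\le(\sigma_2/\sigma_1)\dot\zeta$. Therefore

$$
\big(\hat\theta(t_2)-\hat\theta(t_1)\big)^2\le\hat\theta(t_2)^2-\hat\theta(t_1)^2\le\frac{2\sigma_2}{\sigma_1}\big(\zeta(t_2)-\zeta(t_1)\big),
$$

which gives (5). Inequality (6) follows from (4).

If $\zeta$ is bounded, these estimates bound $\hat\theta$ and $s$, and the Hurwitz property bounds $\bar x$. The solution is therefore global. Since $\gamma\|s\|\le k\|s\|+\hat\theta\varphi$, both $u$ and $\dot s$ are bounded. Finally, $\dot\zeta\ge\sigma_1k\|s\|^2$ gives $s\in\mathcal L_2$. Barbalat's lemma yields $s\to0$, and hence $e\to0$. $\square$

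### D. Critical Index

**Definition 2.** An *auxiliary function of ratio $L$* for a compact matrix set $\mathcal G$ is a nonnegative homogeneous $C^1$ function $V$ with

$$
\|z\|^2\le\nabla V(z)^TGz\le L\|z\|^2\qquad(z\in\mathbb R^m,\ G\in\mathcal G). \tag{7}
$$

The *critical index* $\Lambda(\mathcal G)\in[1,\infty]$ is the infimum of these ratios, with $\inf\emptyset=\infty$.

Such a $V$ satisfies $\|\nabla V(z)\|\le C\|z\|$. It is positive definite, because its gradient would vanish at any zero. A constant matrix $\alpha$ satisfying (2) on $\mathcal G$ gives the quadratic case $V=z^T\alpha z/\underline\lambda$.

A *path* is a nonzero solution, on a compact interval, of $dz/d\tau=\varsigma(\tau)G(\tau)z$, where $\varsigma\in\{-1,1\}$ and $G\in\mathcal G$ are piecewise constant. Its two energies are

$$
E^\pm=\int_{\{\varsigma=\pm1\}}\|z\|^2d\tau .
$$

Reversing a path interchanges $E^+$ and $E^-$. We call $\mathcal G$ *stable* if $dz/d\tau=-G(\tau)z$ is exponentially stable, uniformly over piecewise constant $G\in\mathcal G$.

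**Lemma 2.** Let $\mathcal G$ be compact.

1) Suppose $U\ge0$ is homogeneous and locally Lipschitz, and $c_1\|z\|^2\le\nabla U(z)^TGz\le c_2\|z\|^2$ for almost all $z$ and all $G\in\mathcal G$, with $c_1>0$. Then $\Lambda(\mathcal G)\le c_2/c_1$.

2) $\Lambda(\mathcal G)<\infty$ if and only if $\mathcal G$ is stable.

3) $\Lambda(\mathcal G)$ is the infimum of those $L\ge1$ for which $E^--LE^+$ is bounded above over all paths with $\|z(0)\|=1$.

***Proof:*** 1) Let $\phi$ be a smooth probability density on $\mathbb R^{m\times m}$ supported in $\|A-I\|\le\delta$, and set $V(z)=\int U(Az)\phi(A)\,dA$. Near any $z_0\ne0$, write $z=B(z)z_0$ with $B$ smooth and invertible. The substitution $A\mapsto AB(z)^{-1}$ shows that $V$ is smooth there. By homogeneity, $V$ is $C^1$ everywhere.

For $z\ne0$, the point $Az$ avoids any given null set for almost all $A$. Hence

$$
\nabla V(z)^TGz=\int\nabla U(Az)^TAGz\,\phi(A)\,dA .
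$$

Since $\|AGz-GAz\|\le C\delta\|z\|$, this lies between $(c_1-C\delta)\|z\|^2$ and $(c_2+C\delta)\|z\|^2$. Rescale $V$ and let $\delta\to0$.

2) An auxiliary function is a common Lyapunov function and proves stability. Conversely, suppose $\mathcal G$ is stable, and let $U(z)$ be the supremum of $E^-$ over paths from $z$ with $\varsigma\equiv-1$. This is a supremum of uniformly bounded quadratic forms, so it is homogeneous and locally Lipschitz. Prefixing a short arc to a path gives $\nabla U^TGz\ge\|z\|^2$ wherever $U$ is differentiable. Also $\|\nabla U\|\le C\|z\|$, so part 1 applies.

3) If (7) holds, then $0\le V(z(0))+LE^+-E^-$ along every path.

Conversely, suppose $E^--LE^+\le C_0\|z(0)\|^2$ for all paths. Let $S_t(z)$ be the supremum of $E^--LE^+$ over paths from $z$ of duration at most $t$, with $S_t(0)=0$. Then $0\le S_t(z)\le C_0\|z\|^2$, and $S_t$ is nondecreasing in $t$. For $t\le T$, it is a supremum of quadratic forms whose matrices are bounded in terms of $T$. Thus

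$$
U(z)=\frac1T\int_0^TS_t(z)\,dt
$$

is homogeneous and locally Lipschitz.

Let $J_h$ be the value of $E^--LE^+$ on the arc $e^{\varsigma\tau G}z$, $0\le\tau\le h$. Concatenation gives $J_h+S_t(e^{\varsigma hG}z)\le S_{t+h}(z)$. Averaging over $t$ yields

$$
J_h+U(e^{\varsigma hG}z)\le U(z)+\frac{C_0h}{T}\|z\|^2 .
$$

Divide by $h$ and let $h\to0$, for each sign $\varsigma$. Wherever $U$ is differentiable,

$$
(1-C_0/T)\|z\|^2\le\nabla U(z)^TGz\le(L+C_0/T)\|z\|^2 .
$$

Part 1 with $T\to\infty$ gives $\Lambda(\mathcal G)\le L$. $\square$

**Remark 2.** Parts 1 and 2 are standard converse Lyapunov arguments [7], [8]. In part 3, $S_t$ is a finite-horizon version of Willems' available storage [9]. Averaging over the horizon is a familiar device in ergodic optimization (see [10] for that subject).

## III. Control With a General Gain Set

We first show that $\Lambda(\mathcal G)$ is the exact threshold for the $BL$ classes.

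**Theorem 1.** Consider (1) and (3) under Assumptions 1 and 2.

1) Every Nussbaum function of index greater than $\Lambda(\mathcal G)$ is effective for $\mathcal G$.

2) For every $L$ with $1<L<\Lambda(\mathcal G)$, some $C^\infty$ Nussbaum function of index exactly $L$ is not effective for $\mathcal G$. The counterexample has $y^*=0$, a piecewise constant gain $G(t)$, a linear drift and an arbitrarily small disturbance. It has a global solution on which $\zeta$ and $u$ are unbounded.

***Proof:*** 1) Choose an auxiliary function of ratio $L'<\operatorname{ind}\hbar$. Let $b=1$; for $b=-1$, interchange the signs. By (4) and (7),

$$
\sigma_1\dot V\le(L'\hbar^+-\hbar^-)\dot\zeta+C\varphi\|s\| .
$$

With (5), this gives

$$
0\le\sigma_1V(s)\le\sigma_1V(s(0))+L'H^+(\zeta)-H^-(\zeta)+C(1+\sqrt\zeta). \tag{8}
$$

There are $L''>L'$ and $\zeta_j\to\infty$ with $H^-(\zeta_j)\ge L''H^+(\zeta_j)$. Since $H^-$ is superlinear, the right side of (8) tends to $-\infty$ along $\zeta_j$. Hence $\zeta$ is bounded, and Lemma 1 applies.

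2) We prescribe $s(t)$ and then recover $\hbar$ from it. Fix $r>0$, $b=1$ and $y^*=0$.

*Step 1: Paths.* Put $T_0=0$. For $j=0,1,\dots$, choose a path $\pi_j$ starting at a point $z_j$ of norm $r$, as follows.

- For even $j$, take an arc with $\varsigma=1$, $G=G_0$ and $E^+=LT_j+1$. It exists because $G_0$ is positive stable.
- For odd $j$, take a path on which the running value of $E^--LE^+$ first reaches $(L-1)T_j$ at the endpoint. It exists by Lemma 2(3), after scaling and truncation.

Set $T_{j+1}=T_j+E^+(\pi_j)+E^-(\pi_j)$. Then $T_j\ge L^{j-1}$ for $j\ge1$. Replacing $\pi_j$ by $-\pi_j$ if necessary, assume $z_{j-1}^Tz_j\ge0$, where $z_{-1}=z_0$.

*Step 2: Timing.* Let $0<h_j\le1/2$. On $[j,j+1-h_j]$, move $s$ at constant velocity from $z_{j-1}$ to $z_j$, and put $\kappa=0$ and $G=G_0$. On this interval, $r/\sqrt2\le\|s\|\le r$ and $\|\dot s\|\le3r$.

On $[j+1-h_j,j+1]$, let $s$ traverse $\pi_j$ and then its reverse. Use a $C^1$ increasing time change $\tau(t)$ whose derivative vanishes at the ends and at all switching instants. Then $\kappa=\varsigma\dot\tau$ is continuous, and $\dot s=\kappa Gs$ on this interval.

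The signal $s$ determines $\bar x$, with $x_1,\dots,x_{n-1}$ starting at zero. It then determines $\hat\theta$, $\gamma$ and $\zeta$ through (3). First require $h_j\max_{\pi_j}\|z\|\le1$. This gives $\int_j^{j+1}\|s\|\le r+1$, so $x_1,\dots,x_{n-1}$ have a bound independent of all these choices. We may therefore decrease each $h_j$ until

$$
\int_j^{j+1}\big(\|s\|^2+\varphi\|s\|\big)dt\le C\qquad\text{for all }j .
$$

Since $\dot{\hat\theta}\le\sigma_2\varphi\|s\|$ and $\dot\zeta\le\sigma_1(k\|s\|^2+\hat\theta\varphi\|s\|)$, it follows that $\zeta(t)=O(t^2)$. Also, $\zeta$ is strictly increasing because $s\ne0$. It tends to infinity because of the intervals on which $\kappa=0$.

*Step 3: The function.* Define a continuous function $\hbar_0$ by $\hbar_0(\zeta(t))=\kappa(t)/\gamma(t)$. Its areas are

$$
H_0^\pm(\zeta(t))=\sigma_1\int_0^t\kappa^\pm\|s\|^2dt .
$$

Both equal $\sigma_1T_j$ at $t=j$. They grow at least exponentially in $t$, so $H_0^\pm/\zeta\to\infty$.

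While $\pi_j$ is traversed forward, Step 1 gives $H_0^--H_0^+\le(L-1)H_0^+$, with equality at the endpoint when $j$ is odd. During the return, the left side retraces its earlier values, while $H_0^+$ is no smaller than before. The inequality therefore persists, and $\limsup H_0^-/H_0^+=L$. At the endpoint of $\pi_j$ for even $j$, we have $H_0^+\ge LH_0^-$. Thus the index is exactly $L$.

A continuous function on $[0,\infty)$ can be approximated by a $C^\infty$ function within any positive continuous tolerance. Choose a smooth $\hbar$ such that

$$
|\hbar-\hbar_0|(\zeta)\le e^{-\zeta},\qquad |\hbar-\hbar_0|(\zeta(t))\,\gamma(t)\|s(t)\|\max_{G\in\mathcal G}\|G\|\le r .
$$

The areas change by at most one, so $\hbar$ is a Nussbaum function of index $L$.

*Step 4: The plant.* Put $d(t)=\dot s-\hbar(\zeta)\gamma Gs$, so that $\|d\|\le4r$. Let $f=-\Phi+d(t)$. Since $y^*=0$, the term $\Phi$ is linear in $\bar x$, and Assumption 1 holds. The prescribed signals solve (1) and (3), and $\zeta\to\infty$. Finally, $\int_0^t\|u\|\|s\|=(H^++H^-)/\sigma_1$ grows at least exponentially, whereas $\int_0^t\|s\|=O(t)$. Hence $u$ is unbounded. $\square$

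Theorem 1 does not say that every function below the threshold fails. To find one that works, define the difference set

$$
L\mathcal G-\mathcal G=\{LG_1-G_2:\ G_1,G_2\in\mathcal G\}.
$$

For $L>1$, build $\hbar_L$ from consecutive $C^\infty$ bumps, called *lobes*. Stage $j\ge1$ occupies the interval $j-1\le\zeta\le j$.

- For odd $j$, the stage begins with $j!$ pairs, each consisting of a positive lobe of area $1$ and a negative lobe of area $L$. It ends with one negative lobe of area $j$.
- For even $j$, all signs are reversed.

**Theorem 2.** The function $\hbar_L$ is a Nussbaum function of index $L$. Under Assumptions 1 and 2, it is effective for every $\mathcal G$, in any dimension, such that $L\mathcal G-\mathcal G$ is stable.

***Proof:*** During stage $j\ge2$, both areas are at least $(j-1)!$, so they are superlinear. The completed pairs contribute areas whose ratio lies in $[1/L,L]$, and all other contributions are $O(j^2)$. At the end of stage $j$, its $j!$ pairs dominate the earlier area, which is $O((j-1)!)$. Both upper limits in Definition 1 therefore equal $L$.

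By Lemma 2(2), the set $L\mathcal G-\mathcal G$ has an auxiliary function $V$. For a unit vector $z$, let $\underline\beta(z)$ and $\bar\beta(z)$ be the minimum and maximum of $\nabla V(z)^TGz$ over $G\in\mathcal G$. These functions are continuous and satisfy

$$
L\underline\beta-\bar\beta\ge1,\qquad\text{and hence}\qquad\underline\beta\ge1/(L-1). \tag{9}
$$

Suppose $\zeta$ is unbounded on a maximal solution. Let $b=1$ and consider odd stages; for $b=-1$, use even stages. With $\hat s=s/\|s\|$,

$$
\sigma_1\dot V\le\big(\hbar_L^+\,\bar\beta(\hat s)-\hbar_L^-\,\underline\beta(\hat s)\big)\dot\zeta+C\varphi\|s\|, \tag{10}
$$

where both sides are zero when $s=0$. By (5), the integral of $\varphi\|s\|$ over a whole stage is bounded independently of $j$. By (6), the same holds for the integral of $\|s\|\|\dot s\|$ over any pair. Thus $V$ and $\|s\|^2$ vary by at most a constant within a pair.

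If a pair starts with $V\ge R$ and $R$ is large, then $\hat s$ moves during that pair by at most $\int\|\dot s\|/\|s\|\le C/R$. By (9), (10) and uniform continuity, we can fix $R$, independently of $j$, so that the increment of $V$ over every such pair satisfies

$$
\sigma_1\Delta V\le-\frac12+C\int_{\rm pair}\varphi\|s\|\,dt. \tag{11}
$$

At the start of stage $j$, (5) and (6) give $V=O((j-1)!)$. For large $j$, not all $j!$ pairs can start with $V\ge R$, since summing (11) would make $V$ negative. Take the last pair that starts with $V<R$, and sum (11) over the pairs after it. This shows that $V\le R+C$ when the final lobe begins.

By (9) and (10), that lobe lowers $\sigma_1V$ by at least $j/(L-1)-C$. For large odd $j$, this contradicts $V\ge0$. Hence $\zeta$ is bounded, and Lemma 1 applies. $\square$

**Remark 3.** If $L>\Lambda(\mathcal G)$, an auxiliary function of ratio less than $L$ proves that $L\mathcal G-\mathcal G$ is stable. The converse can fail. Condition (9) compares the gains at one error direction, whereas (7) also compares different directions. The rapid oscillation of $\hbar_L$ exploits this difference. We make no claim about the transient performance of $\hbar_L$.

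## IV. Control With Actuator Faults

### A. Thresholds Under PLOE Faults

Let $g$ be constant and positive stable. For $0<\epsilon<1$, put

$$
\mathcal G_\epsilon=\{g\rho:\ \rho=\operatorname{diag}(\rho_i),\ \epsilon\le\rho_i\le1\},\qquad\Lambda_\epsilon=\Lambda(\mathcal G_\epsilon).
$$

Let $\epsilon_c\in[0,1)$ be the infimum of those $\epsilon$ for which $\mathcal G_\epsilon$ is stable.

Let $\alpha_0>0$ solve $\alpha_0g+g^T\alpha_0=2I$, and write $\alpha_0g=I+K$ with $K$ skew-symmetric. Define

$$
\chi(g)=\max_{S\subseteq\{1,\dots,m\}}\sqrt{1+\|K_{S,S^c}\|^2}, \tag{12}
$$

where $K_{S,S^c}$ is the block with rows in $S$ and columns outside $S$. An empty block has norm zero.

**Theorem 3.** Let Assumption 1 hold, and let $g$ be constant and positive stable.

1) No Nussbaum function of index less than $1/\epsilon$ is effective for $\mathcal G_\epsilon$.

2) If $\epsilon>\epsilon_c$, then

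$$
\frac1\epsilon\le L_\epsilon:=\frac{1-\epsilon\epsilon_c}{\epsilon-\epsilon_c}\le\Lambda_\epsilon<\infty,
$$

and $\hbar_L$ is effective for $\mathcal G_\epsilon$ whenever $L>L_\epsilon$.

3) For each $\epsilon\in(0,1)$, we have $\Lambda_\epsilon=1/\epsilon$ if and only if $g$ is symmetric.

4) As $\epsilon\to1$, we have $\Lambda_\epsilon=1+\chi(g)(1-\epsilon)+o(1-\epsilon)$.

***Proof:*** Put $V_0(z)=\frac12z^T\alpha_0z$, so that $\nabla V_0(z)^Tgz=\|z\|^2$.

1) This is the scalar obstruction (compare [4]). Suppose $\limsup H^-/H^+<1/\epsilon$ and take $b=1$; the other case is symmetric. Let $\rho=I$ while $\hbar(\zeta)\ge0$, and let $\rho=\epsilon I$ otherwise. To obtain $\rho$ as a measurable function of time, solve the fault-free loop with the continuous function $\hbar^+-\epsilon\hbar^-$ in place of $\hbar$. By (4) and (5),

$$
\sigma_1V_0(s)\ge\sigma_1V_0(s(0))+\Big[H^+(\zeta)-\epsilon H^-(\zeta)-C(1+\sqrt\zeta)\Big]. \tag{13}
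$$

The bracket is bounded below. For large $\|s(0)\|$, the signal $s$ therefore stays away from zero. Either the solution is not global or $\zeta\to\infty$.

2) Since $g$ and $\epsilon g$ both belong to $\mathcal G_\epsilon$, (7) gives $\Lambda_\epsilon\ge1/\epsilon$. Finiteness follows from Lemma 2(2). For $L>1/\epsilon$,

$$
L\mathcal G_\epsilon-\mathcal G_\epsilon=(L-\epsilon)\,\mathcal G_{\epsilon'},\qquad\epsilon'=\frac{L\epsilon-1}{L-\epsilon}.
$$

Direct calculation shows that $L_\epsilon\ge1/\epsilon$ and that $\epsilon'-\epsilon_c$ has the sign of $L-L_\epsilon$. Theorem 2 then gives effectiveness for $L>L_\epsilon$. If $L>\Lambda_\epsilon$, Remark 3 gives $\epsilon'\ge\epsilon_c$, so $L\ge L_\epsilon$. Hence $\Lambda_\epsilon\geq L_\epsilon$.

3) and 4) Put $\mu=(1-\epsilon)/(1+\epsilon)$. The set $\mathcal G_\epsilon$ is a positive multiple of $\{g(I+\mu D)\}$, where $D$ ranges over diagonal matrices with entries in $[-1,1]$. After rescaling $V$, and using both $D$ and $-D$, condition (7) becomes

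$$
\big|\nabla V^Tgz-\|z\|^2\big|+\mu\big|\nabla V^TgDz\big|\le r\|z\|^2,\qquad r=\frac{L-1}{L+1}. \tag{14}
$$

We first check that

$$
\max_{D,\ \|z\|=1}|\nabla V_0(z)^TgDz|=\chi(g). \tag{15}
$$

By convexity, it suffices to take $D$ equal to $1$ on a set $S$ and to $-1$ elsewhere. The symmetric part of $(I+K)D$ is then

$$
\begin{bmatrix}I&-B\\-B^T&-I\end{bmatrix},\qquad B=K_{S,S^c}.
$$

Its square is $\operatorname{diag}(I+BB^T,\ I+B^TB)$, which proves (15). Thus $V_0$ satisfies (14) with $r=\mu\chi$, and

$$
\Lambda_\epsilon\le\frac{1+\mu\chi}{1-\mu\chi}\qquad\text{whenever }\mu\chi<1. \tag{16}
$$

Next, let $V_j$ satisfy (14) with parameters $(\mu_j,r_j)$. Suppose that $\beta_j(z)=\nabla V_j(z)^Tgz$ tends to $1$ uniformly on the unit sphere. We claim that

$$
\chi(g)\le\liminf_j r_j/\mu_j. \tag{17}
$$

Indeed, $V_j(z)=\int_0^\infty\beta_j(e^{-\tau g}z)\,d\tau\to V_0(z)$. Moreover, (14) gives

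$$
|V_j(e^{hgD}z)-V_j(z)|\le\frac{r_j}{\mu_j}\int_0^h\|e^{\tau gD}z\|^2d\tau .
$$

Let $j\to\infty$, divide by $h$, and let $h\to0$. Then (15) yields (17).

If $g$ is symmetric, then $\alpha_0=g^{-1}$ and $\chi=1$. So (16) and the bound $\Lambda_\epsilon\geq1/\epsilon$ give $\Lambda_\epsilon=1/\epsilon$.

Conversely, if $\Lambda_\epsilon=1/\epsilon$, there are $V_j$ satisfying (14) with fixed $\mu$ and $r_j\to\mu$. Taking $D=I$ gives $(1-\mu)|\beta_j-1|\le r_j-\mu$ on the unit sphere. Hence (17) applies and gives $\chi\le1$. By (12), $K=0$, so $g=\alpha_0^{-1}$ is symmetric. This proves 3).

For 4), put $r_\epsilon=(\Lambda_\epsilon-1)/(\Lambda_\epsilon+1)$. By (16), $r_\epsilon\le\mu\chi$ for small $\mu$. Along any sequence $\epsilon\to1$, choose functions satisfying (14) with $r=r_\epsilon+\mu^2\to0$. Then (17) gives $r_\epsilon/\mu\to\chi$, which is the stated expansion. $\square$

**Remark 4.** We have $\epsilon_c=0$ for each of the following gains:

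- triangular $g$ with positive diagonal, by the cascade structure;
- $g=M^{-1}D$ with $M$ symmetric positive definite and $D$ positive diagonal, by the Lyapunov function $z^TMz$;
- strictly column diagonally dominant $g$ with positive diagonal, by the Lyapunov function $\|z\|_1$.

Whenever $\epsilon_c=0$, Theorems 1 and 3 give the following classification.

| Index $L$ | Effective functions of index $L$ |
|---|---|
| $L<1/\epsilon$ | none |
| $1/\epsilon<L<\Lambda_\epsilon$ | some, but not all |
| $L>\Lambda_\epsilon$ | all |

The middle range is empty exactly when $g$ is symmetric. In particular, it has no single-input counterpart.

The failing function in Theorem 1 was tailored to the gain set. The next result starts from a standard function and chooses the gain.

**Theorem 4.** Let $\hbar$ be a Nussbaum function with $(-1)^j\hbar>0$ on $(\zeta_j,\zeta_{j+1})$, where $0=\zeta_0<\zeta_1<\cdots\to\infty$. Suppose the areas $A_j$ of these lobes satisfy $A_j\to\infty$ and $1<A_{j+1}/A_j\le Q$ for some constant $Q$. Then for every $\epsilon\in(0,1)$ and all sufficiently large $p$, the function $\hbar$ is not effective for the set $\mathcal G_\epsilon$ generated by

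$$
g=\begin{bmatrix}1&p&-p\\0&1&0\\0&0&1\end{bmatrix}. \tag{18}
$$

More precisely, for $b=1$, $y^*=0$ and $f=-\Phi$, there is a continuous fault, with only $\rho_2$ varying, under which a global solution has unbounded $s$.

***Proof:*** Put $c=(1+\epsilon)/2$ and $v=(0,1,1)^T$, so that $gv=v$. Choose a smooth $\psi\not\equiv0$ supported in $(0,1)$ with

$$
\int\psi=0,\qquad|\psi|\le\tfrac12,\qquad|\psi'|\le\tfrac{1-\epsilon}{4}.
$$

Then $\Psi(\tau)=\psi(\tau)-c\int_0^\tau\psi$ is also supported in $(0,1)$ and is not identically zero. For $\xi\in[0,1]$, define

$$
\rho_\xi(\tau)=\operatorname{diag}\Big(c,\ c-\frac{\xi\psi'}{1+\xi\psi},\ c\Big),\qquad z_\xi(\tau)=e^{-c\tau}\big(p\xi\Psi,\ 1+\xi\psi,\ 1\big)^T .
$$

The entries of $\rho_\xi$ lie in $[\epsilon,1]$, and differentiation gives $z_\xi'=-g\rho_\xi z_\xi$. Moreover, $z_\xi=e^{-c\tau}v$ outside $(0,1)$. The function $J(\xi)=\int_0^\infty\|z_\xi\|^2d\tau$ is continuous, with

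$$
J(0)=\frac1c,\qquad J(1)\ge p^2\int_0^1 e^{-2c\tau}\Psi^2d\tau .
$$

Take $p$ so large that $cJ(1)>2Q$.

Within lobe $j$, use a clock starting from zero with $\dot\tau=|\hbar(\zeta)|\gamma$. Then $ds/d\tau=(-1)^jg\rho s$, and the lobe ends when $\int\|s\|^2d\tau$ reaches $a_j=A_j/\sigma_1$. We prescribe $\rho$ and $s$ as functions of $\tau$. Solving for the clock and the remaining states turns them into functions of time.

Suppose an even lobe $j$ starts at $s=\ell_0v$ with $0<\ell_0^2/c<a_{j+1}-a_j$. For $j=0$, this is our choice of initial state. Apply $\rho=cI$. The lobe then ends at $s=\ell v$, where

$$
\ell^2/c=\ell_0^2/c+a_j\in(a_j,a_{j+1}).
$$

Consequently, $\ell^2J(0)<a_{j+1}$ and $\ell^2J(1)>2Qa_j\ge2a_{j+1}$. For every small $\delta>0$, there is therefore a $\xi$ with $\ell^2J(\xi)=a_{j+1}+\delta$.

Apply $\rho_\xi$ during lobe $j+1$, so that $s=\ell z_\xi(\tau)$. For small $\delta$, this lobe ends at the clock value $\tau^*>1$ determined by $\ell^2e^{-2c\tau^*}/c=\delta$. The state is then $\ell e^{-c\tau^*}v$. Choosing $\delta<a_{j+3}-a_{j+2}$ restores the induction hypothesis. Each lobe is completed in finite time, because $s$ stays away from zero within it and no state escapes while $\zeta$ is bounded.

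It remains to prevent the lobes from accumulating in finite time. During lobe $j+1$, the signals $\zeta$, $\hat\theta$ and $\bar x$ have bounds independent of $\delta$ and $\xi$. During the first unit of time after this lobe starts, $\nu$ has a positive lower bound. Hence $\dot\tau\le C_j$ there, independently of $\delta$. Since $\tau^*\to\infty$ as $\delta\to0$, we can make every odd lobe last at least one unit of time.

The solution is thus global. The fault is continuous, since it equals $cI$ at all lobe boundaries. At the ends of the even lobes, $\|s\|^2=2\ell^2>2ca_j\to\infty$. $\square$

**Remark 5.** Theorem 4 covers all the polynomial functions listed after Definition 1, and $e^{a\zeta}\sin\zeta$ for every $a>0$. The gain (18) satisfies (2) on $\mathcal G_\epsilon$ with $\alpha=\operatorname{diag}(\eta,1,1)$ and small $\eta>0$, so controllability in the sense of [1] is not lost.

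For example, allow a loss of at most one percent, so that $\epsilon=0.99$. Every function of index $1.02$ handles all symmetric positive definite gains, and $\hbar_{1.02}$ handles (18) for every $p$. No choice of $a$ makes $e^{a\zeta}\sin\zeta$ handle (18) for every $p$.

### B. Comparison With Auxiliary Matrices

By (16) and Theorem 3(4), the quadratic function $V_0$ is optimal to first order for small faults. Two examples show that quadratic functions can be far from optimal for deep faults.

Suppose a constant symmetric $\alpha$ satisfies (2) on $\mathcal G_\epsilon$. Write $W=\alpha g$ and $w_i=W_{ii}>0$. For $i\ne j$, the $2\times2$ principal minors of $W\rho+\rho W^T$ give

$$
|W_{ij}\rho_j+W_{ji}\rho_i|\le2\sqrt{\rho_i\rho_jw_iw_j}.
$$

Taking $(\rho_i,\rho_j)=(\epsilon,1)$ and $(1,\epsilon)$ yields

$$
|W_{ij}|\le\eta\sqrt{w_iw_j},\qquad\eta=\frac{2\sqrt\epsilon}{1-\epsilon}. \tag{19}
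$$

**Example 1.** Let $g$ be the $m\times m$ Jordan block with ones on the diagonal and superdiagonal, and let $\epsilon\le1/40$. Then every such $\alpha$ satisfies

$$
\frac{\bar\lambda}{\underline\lambda}\ge40^{1-m}\epsilon^{-m},\qquad\text{whereas}\qquad\frac1\epsilon\le\Lambda_\epsilon\le\frac{2m^3}{\epsilon}.
$$

To prove the first bound, note that $g^TW=g^T\alpha g$ is symmetric. Hence

$$
w_i=W_{i,i+1}-W_{i+1,i}+W_{i-1,i+1}\qquad(i<m),
$$

where terms with index zero vanish. If $w_{i-1}\le w_i$, then (19) gives $w_i\le9\eta^2w_{i+1}\le40\epsilon\,w_{i+1}\le w_{i+1}$. By induction, this holds for all $i<m$. The spread is at least $w_m/(\epsilon w_1)$, which gives the first bound.

For the upper bound on $\Lambda_\epsilon$, let $N(z)=\sum_i i|z_i|$. Almost everywhere,

$$
\nabla N^Tg\rho z=\sum_i\rho_iz_i\big(i\operatorname{sgn}z_i+(i-1)\operatorname{sgn}z_{i-1}\big)\in\big[\epsilon\|z\|_1,\ 2N(z)\big].
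$$

Since $\|z\|^2\le N^2\le m^3\|z\|^2$, Lemma 2(1) applies to $U=N^2/2$ with $c_1=\epsilon$ and $c_2=2m^3$.

**Example 2.** Let $m=3$ and $g=I+\frac12P$, where $P$ is the cyclic permutation matrix with $P_{i,i+1}=1$. Lemma 2(1) with $U=\|z\|_1^2/2$ gives $\Lambda_\epsilon\le9/\epsilon$ for every $\epsilon$.

For $\epsilon\le1/200$, however, no such $\alpha$ exists. Choose $i$ with $w_i$ maximal. Symmetry of $g^TW$ and (19) would give

$$
\tfrac12w_i=W_{i,i+1}-W_{i+1,i}+\tfrac12W_{i-1,i+1}\le\tfrac52\eta\,w_i,
$$

with indices taken modulo three. This is impossible because $\eta<1/5$.

**Remark 6.** The auxiliary matrix in [1] may vary, and this helps for slowly varying gains. It does not remove the gaps above. Take a fault that cycles through all vertices of $[\epsilon,1]^m$ with cycle length tending to zero as $t\to\infty$. Suppose $\alpha$ satisfies (2) and is bounded with bounded derivative along the solution. Then any limit point of $\alpha$ satisfies (2) at every vertex, and hence on all of $\mathcal G_\epsilon$.

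## V. Application to Robotic Systems

Consider a manipulator whose drives have an unknown common polarity:

$$
M(q)\ddot q+h(q,\dot q,t)=b\,\rho(t)u,\qquad\epsilon\le\rho_i(t)\le1. \tag{20}
$$

Here $h$ contains the Coriolis, gravity, disturbance and additive fault terms. Assume that $M$ is $C^1$ and symmetric, with $0<\underline mI\le M\le\bar mI$ and $\|\dot M\|\le k_M\|\dot q\|$. This is (1) with $n=2$, $f=-M^{-1}h$ and $G=M^{-1}\rho$. Symmetry again eliminates the middle range of Remark 4, although the inertia varies.

**Corollary 1.** Apply (3) to (20) under Assumption 1, with $\varphi_2\ge\|\dot q\|$.

1) If $\operatorname{ind}\hbar>1/\epsilon$, the objective is met for both polarities, all measurable faults and all initial states.

2) If $\operatorname{ind}\hbar<1/\epsilon$, then for every such robot and reference, the objective fails for some polarity, measurable fault and initial state.

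***Proof:*** Let $V=\frac12s^TM(q)s$, the choice suggested in [1]. By (4) and the bound on $\dot M$,

$$
\big|\dot V-b\,\hbar(\zeta)\gamma\,s^T\rho s\big|\le C\varphi\|s\|.
$$

Since $\epsilon\|s\|^2\le s^T\rho s\le\|s\|^2$, inequality (8) holds for $V/\epsilon$ with $L'=1/\epsilon$. This proves 1), which is essentially the argument of [1].

For 2), use the polarity and fault from the proof of Theorem 3(1). Then (13) holds with $V$ in place of $V_0$, and the same conclusion follows. $\square$

## VI. Conclusion

For the controller of [1], with the gain varying arbitrarily in a compact set containing a positive stable matrix, $\Lambda(\mathcal G)$ is the exact threshold above which every Nussbaum function is effective. Constant auxiliary matrices give the quadratic upper bounds on this threshold. For a constant gain that remains stable under PLOE faults of every depth, the infimum of the effective indices is $1/\epsilon$. The two thresholds coincide only for symmetric gains, and between them success depends on the shape of the function.

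Two cases are not settled here: indices equal to a threshold, and the existence of effective functions with index between $1/\epsilon$ and $L_\epsilon$ when $\epsilon_c>0$.
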